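# How Much Common Knowledge Can Be Made Public?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Search algorithms for imperfect-information games split a game along its public states. Factored-observation stochastic games (FOSGs) include these states in a compact description of the game, but the finest possible split is the one given by common knowledge. We ask how close a FOSG can come to that split when the modeller may add world states and choose the public observations freely.

We give a five-state game whose common-knowledge states contain at most $4T$ information sets at time $T$, yet every FOSG that factors it has either exponentially many world states or exponentially large public states. We determine the whole trade-off up to constants in the exponent. In particular, $K$ world states can publish $\Theta(\log^2K)$ bits over the entire game, however long it runs. If public observations may leak private information with total variation $\delta$, then $2^{\Theta(\min\{T,1/\delta\})}$ states are necessary and sufficient for small public states. Finally, we show that the worst gap between public information and common knowledge, over all finite games, is exactly doubly exponential.

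## 1. Introduction

Algorithms such as CFR-D, DeepStack and ReBeL [7, 14, 6] solve a game one public state at a time. They pass around ranges and value vectors with one entry for each information set in the public state, so they are practical when public states are small.

Kovařík, Schmid, Burch, Bowling and Lisý [11] introduced FOSGs to make this structure part of the model. A FOSG is a partially observable stochastic game (POSG) whose observations are split into a private and a public part. Forgetting the split gives a strategically equivalent POSG, from which the split must be recovered before one can decompose the game. They also note that public information is only a part of common knowledge, and prefer it because common knowledge can be expensive to compute.

How much is lost by this choice? One might expect any serious loss to be a modelling error, to be repaired by better public observations and a few more world states. We show that the loss can be unavoidable, even when common knowledge is easy to compute and each player lacks only one bit of information. A game can have a compact description and a decomposable description without having one that is both.

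### Outline and Contributions

Section 2 formalizes the ways of adding public observations to a POSG and introduces our main example, the echo game.

Section 3 determines how many bits of this game's common knowledge can be published with a given number of world states (Theorem 3.1). It then shows that the exponential cost survives small changes to the players' information (Theorem 3.2).

Section 4 treats arbitrary finite POSGs. If common-knowledge states have size at most $k$ up to some time, public states can be kept to size $2^{2^{O(k)}}$ (Theorem 4.1). A second example shows that this cannot be improved (Theorem 4.2).

Section 5 discusses earlier work. Full proofs are in the appendix, and logarithms are binary throughout.

## 2. Factorizations of POSGs

### 2.1. Public States and Common Knowledge

We use the model of [11] with finitely many states, actions and observations. A **FOSG** starts in a fixed initial state of a set $\mathcal W$ of **world states**. At $w$, the players choose a legal joint action $a$, receive rewards, and move to $w'\sim\mathcal T(w,a)$. The triple $(w,a,w')$ determines a private observation for each player and a public observation for all. A **POSG** is a FOSG whose public observation is constant.

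A **history** at time $t$ is a possible sequence of $t$ transitions from the initial state. A player's **information state** is the sequence of their own actions and observations, and histories that give them the same information state form an **infoset**. The **public state** is the sequence of public observations. We impose the horizon $T$ from outside rather than encoding it in $\mathcal W$.

Call two histories adjacent if they share an infoset. The connected components of this graph are the **common-knowledge states** [16].

**Definition 2.1 (Width).** The **width** of a set of histories is the number of infosets that meet it, summed over the players. We write $\mathrm{ck}(T)$ for the largest width of a common-knowledge state at times up to $T$.

The width of a public state is thus the number of entries in a range at that state.

### 2.2. Adding Public Observations

The modeller may keep extra information in the world state and use it to make announcements.

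**Definition 2.2 (Extension).** An **extension** of a POSG $G$ is a finite FOSG $G'$ with the same players, together with a map $\rho:\mathcal W'\to\mathcal W$, such that:

- $\rho$ preserves the initial state, terminal states, active players, legal actions and rewards;
- $\rho$ maps the distribution $\mathcal T'(q,a)$ to $\mathcal T(\rho(q),a)$;
- on the transition $(q,a,q')$, each player privately observes what they observe on $(\rho(q),a,\rho(q'))$ in $G$.

The public observations of $G'$ are arbitrary. Given the underlying history $h$ of $G$, the public state of $G'$ has some distribution $\mu_h$. The width of a public state $z$ is the width, in $G$, of $\{h:\mu_h(z)>0\}$. We write $\mathrm{pub}(T)$ for the largest such width at times up to $T$.

**Definition 2.3 (Leak and factorization).** The **leak** of an extension is the supremum of the total variation distance between $\mu_h$ and $\mu_{h'}$, over histories $h,h'$ that share an infoset of $G$. A **factorization** is an extension with leak $0$ in which every $\mu_h$ is a point mass.

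In a factorization, every player could already deduce every announcement. Strategies and outcomes are therefore the same as in $G$, and each public state is a union of common-knowledge states. Keeping the private observations of $G$ is no restriction, since recoding them without changing the infosets has no effect on width.

We may treat a factorization as a deterministic automaton. For each $q$, $a$ and possible next state $w'$ of $G$, fix one possible successor in $\rho^{-1}(w')$. Each history $h$ of $G$ then has a state $q(h)\in\mathcal W'$, and the announcements along a continuation of $h$ depend only on $q(h)$ and that continuation.

**Example 2.4 (The echo game).** Chance draws a hidden fair bit $b$ and independent fair bits $v_1,v_2,\dots$, with $v_0=1$. At time $t$, player 1 observes $v_t$ and player 2 observes $v_t+b\,v_{t-1}\pmod 2$. Both hear the same stream, but the second may hear it with an echo. The five world states are the initial state and the pairs $(b,v_t)$. The players make no choices; a final round of decisions could be appended without affecting anything before it.

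Write a history at time $T\ge1$ as $(b,v)$, where
$$v=1+v_1x+\dots+v_Tx^T\in\mathbb F_2[x]/(x^{T+1}).$$
With $\sigma=1+x$, player 1 observes $v$ and player 2 observes $\sigma^bv$. Their infosets are $\{(0,v),(1,v)\}$ and $\{(1,v),(0,\sigma v)\}$ respectively. The common-knowledge state of $(b,v)$ is therefore $\{0,1\}\times\{\sigma^nv:n\ge0\}$. Since
$$\sigma^L=1+x^L\qquad\text{whenever $L$ is a power of two,}\tag{2.1}$$
the order of $\sigma$ is the least power of two above $T$. Hence $\mathrm{ck}(T)\le4T$, while the set of all histories at time $T$ has width $2^{T+1}$.

Either player can list the current common-knowledge state in polynomial time, by repeatedly multiplying their observations by $\sigma$.

## 3. The Cost of Decomposing the Echo Game

The lower bounds in this section use Definitions 2.2 and 2.3 only up to time $T$. They therefore also apply to FOSGs designed for a single horizon.

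### 3.1. Exact Factorizations

In the echo game, all but $O(\log T)$ of the $T+1$ random bits are common knowledge. The number that can be made public with $K$ world states turns out to be of order
$$\Phi(K,T)=\log K\cdot\log\frac{2\min\{T,K\}}{\log K}.$$

**Theorem 3.1 (World states versus width).** *There are constants $c,C,K_0>0$ such that the following holds for all $K\ge K_0$ and $T\ge\log K$.*

1. *Every factorization of the echo game with at most $K$ world states has $\mathrm{pub}(T)\ge2^{T+1-C\Phi(K,T)}$.*
2. *Some factorization with at most $K$ world states has $\mathrm{pub}(T)\le2^{T+1-c\Phi(K,T)}$.*

For $T\ge K$ we have $\Phi=\Theta(\log^2K)$. Any fixed factorization thus improves on having no public observations by only a constant factor in width. For a fixed horizon, even reaching width $2^{0.99T}$ takes $2^{\Omega(T)}$ world states, which is polynomially related to the size of the unrolled game tree.

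*Proof sketch.* By (2.1), the announcements cannot change when each block of $L$ bits is added to the next block. Whatever the world state has forgotten about the first block therefore masks the second, and only $O(\log K)$ bits are published each time the length of the game doubles. The masks are also invariant under a shift of length at most $K$, which makes them cover almost the whole future once $L\ge K^2$. The matching construction publishes selected coefficients of a canonical member of the common-knowledge state. See Appendix A.

### 3.2. Extensions That Leak

A modeller might accept announcements that occasionally tell a player something new. This helps only when the leak is large compared with $1/T$.

**Theorem 3.2 (World states versus leak).** *Let $T\ge1$, $0<\delta\le1/2$ and $n=\min\{T,1/\delta\}$.*

1. *Every extension of the echo game with leak at most $\delta$ and $\mathrm{pub}(T)\le2^{T/2}$ has $2^{\Omega(n)}$ world states.*
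2. *Some extension with leak at most $\delta$ and $2^{O(n)}$ world states has $\mathrm{pub}(T)=O(n)$.*

The common-knowledge states of the echo game are cycles, and the construction cuts them into arcs at a random offset. The lower bound allows arbitrary randomized announcements. Both parts are proved in Appendix B.

## 4. The Largest Possible Gap

In the echo game, public states are exponentially wider than common-knowledge states. The next result limits the gap in general. Its implied constants depend on the game.

**Theorem 4.1 (The gap is at most doubly exponential).** *For every finite POSG, one of the following holds:*

1. *$\mathrm{ck}$ is bounded, and the common-knowledge states are the public states of some factorization;*
2. *$\mathrm{ck}(T)=\Omega(\log T)$.*

*In both cases, some factorization satisfies $\mathrm{pub}(T)\le2^{2^{O(\mathrm{ck}(T))}}$ for all $T$.*

In the second case, the bound is met by announcing nothing at all. Nevertheless, it is tight.

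**Theorem 4.2 (The gap can be doubly exponential).** *There is a finite two-player POSG, with at most two histories in each infoset, such that*
$$\mathrm{ck}(T)\le\log(T+1)+2\quad\text{for all }T,$$
*while every factorization has $\mathrm{pub}(T)=\Omega(2^T)$, with a constant depending on the factorization.*

Thus the threshold is sharp. If $\mathrm{ck}(T)=o(\log T)$, all common knowledge can be made public, whereas logarithmic growth can already force exponentially wide public states.

*Proof sketch.* The common-knowledge states are chains of histories. Each history stores one binary digit, and together the digits form a counter that lets a chain grow from length $k$ only after about $2^k$ steps. Chance may stop the counter and start showing the players two consecutive integers, one bit at a time. A long chain has two members with the same world state, so the announcements must be invariant under adding a fixed nonzero integer. Appendix C proves both theorems.

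## 5. Discussion

### 5.1. Related Work

The model and the distinction between public information and common knowledge are taken from [11]. Common-knowledge states appear as the finest public states in [16]. Zhang and Sandholm [17] study search when the common-knowledge states are themselves too large. In our examples they are small, and the difficulty comes from the representation.

The closest results are in the theory of distributed synthesis. Berwanger and van den Bogaard [2] show that common knowledge in finite games can encode any context-sensitive language, and Berwanger and Mathew [5] give the corresponding PSPACE-completeness statement. Berwanger and Doyen [3] show that even a regular indistinguishability relation need not come from a finite-state observation function. It was therefore known that a finite automaton cannot always report *all* common knowledge. These results leave open whether it can report enough to decompose the game nearly as well. Our lower bounds apply to every partial report, and they come with matching upper bounds.

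The bounded case of Theorem 4.1 is a version of the tracking construction of Berwanger, Kaiser and Puchala [4], also used in [5], and we claim no novelty for it. The unbounded case is a cut-and-paste argument in the style of crossing sequences [9].

Several other ingredients are borrowed. Identity (2.1) is the mechanism behind Ledrappier's example in ergodic theory [12]. Publishing common knowledge is a finite-memory form of extracting Gács–Körner common information [8]. Measuring a leak by total variation follows the approximate timings of Jakobsen, Sørensen and Conitzer [10], and cutting at an offset is the shifting technique [1]. The game in Theorem 4.2 builds on the chains of Rubinstein's electronic mail game [15] and on Littlewood's puzzle about consecutive numbers [13].

### 5.2. Conclusion

Public observations and common knowledge can give very different decompositions of a game, even under the best choice of FOSG. In the echo game, closing the gap costs exponentially many world states, and in general the gap can be doubly exponential.

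These are bounds on the number of world states and the dimension of ranges, not on the running time of every solver. A solver that computes common knowledge from the history avoids them in both examples. It can therefore be worth doing so even when the model already supplies public observations. We leave open which finite games admit, for every $\delta>0$, an extension with leak at most $\delta$ and bounded width.

# Appendix

## A. Proof of Theorem 3.1

Write $\kappa=\log K$ and assume that $K$ is sufficiently large.

### A.1. The Lower Bound

Fix a factorization with at most $K$ states and consider the histories with $b=0$. By Example 2.4, the streams $v$ and $\sigma v$ produce the same announcements.

Let $L$ be a power of two with $2\le L\le T$. We **cut** $v$ at $L$ by writing
$$v=u+x^Ly,\qquad \deg u<L,\qquad y\in Y:=\mathbb F_2[x]/(x^{T+1-L}).$$
There are $2^{L-1}$ prefixes $u$. Let $q(u)$ be the state reached after $u$, and let $p_q$ be the fraction of prefixes that lead to $q$. For $p_q>0$, let $F_q(y)$ be the announcements at times $L,\dots,T$ when $y$ is read from $q$. Define
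$$V_q=\{z\in Y:F_q(y+z)=F_q(y)\text{ for all }y\},\qquad d_q=1+\log(1/p_q).$$
Then $V_q$ is a linear subspace, and $F_q(y)$ depends only on the class of $y$ in $Y/V_q$. Let $M$ be the largest power of two not exceeding $K$.

**Lemma A.1.**

1. *The image in $Y/V_q$ of the polynomials of degree less than $L$ has dimension at most $d_q$.*
2. *$x^MV_q\subseteq V_q$.*
3. *If $d_q<L/M$, then $\dim Y/V_q\le d_q$.*

*Proof.* (1) By (2.1), $\sigma^L(u+x^Ly)=u+x^L(u+\sigma^Ly)$. Hence $F_q(u+\sigma^Ly)=F_q(y)$ whenever $q(u)=q$. Multiplication by $\sigma^L$ is a bijection of $Y$, so $u+u'\in V_q$ whenever $q(u)=q(u')=q$. The linear map from the $2^L$ polynomials of degree less than $L$ to $Y/V_q$ is thus constant on a set of size $p_q2^{L-1}$. Its kernel is at least that large, so its rank is at most $d_q$.

(2) Write $\sigma u=u'+x^Le$ with $\deg u'<L$ and $e\in\mathbb F_2$. Then $\sigma(u+x^Ly)=u'+x^L(e+\sigma y)$, so
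$$F_{q(u')}(e+\sigma y)=F_{q(u)}(y)\quad\text{for all }y.$$
It follows that $V_{q(u')}=\sigma V_{q(u)}$. The orbit of $V_q$ under multiplication by $\sigma$ therefore has at most $K$ members. The order of $\sigma$ is a power of two, so the size of this orbit divides $M$. Thus $(1+x^M)V_q=V_q$, which gives the claim.

(3) Let $Q_j$ be the image in $Y/V_q$ of the polynomials of degree less than $jM$, so that $0=Q_0\subseteq Q_1\subseteq\cdots$. By (2), multiplication by $x^M$ is well defined on $Y/V_q$, and $Q_{j+1}=Q_1+x^MQ_j$. Once two consecutive terms agree, the sequence is therefore constant. By (1), $\dim Q_{L/M}\le d_q<L/M$, so $Q_j=Q_{j+1}$ for some $j<L/M$. The $Q_j$ exhaust $Y/V_q$, and hence $Y/V_q=Q_{L/M}$. ∎

*Proof of Theorem 3.1(1).* Let $L_0$ be the least power of two with $L_0\ge\kappa$, and put $L_j=2^jL_0$. Let $J$ be the least index for which $L_J>T$ or $L_J\ge K^2$. Then
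$$J\le\log\frac{2\min\{T,K^2\}}{\kappa}\le\min\{2\kappa,\ 3\Phi/\kappa\}.$$

Call $v$ **typical** if, at every cut $L_j\le T$ with $j\le J$, it reaches a state with $p_q\ge K^{-2}$. A uniform stream fails at a given cut with probability at most $1/K$. Since $(2\kappa+1)/K\le1/2$, at least half of the streams are typical. All their states at these cuts satisfy $d_q\le1+2\kappa$.

We count the announcement sequences of typical streams.

- Before time $L_0$, there are at most $2^{L_0}\le K^2$ possibilities.
- For $j<J$, cut at $L_j$. The announcements at times $L_j\le t<2L_j$, $t\le T$, depend only on $q$ and $y\bmod x^{L_j}$. They are therefore determined by $q$ and the class of this polynomial in $Y/V_q$. By Lemma A.1(1), there are at most $K\cdot2^{1+2\kappa}=2K^3$ possibilities.
- If $L_J\le T$, then $L_J/M\ge K>1+2\kappa$. By Lemma A.1(3), there are at most $2K^3$ possibilities for all the announcements from time $L_J$ on.

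The typical streams, of which there are at least $2^{T-1}$, thus produce at most $K^2(2K^3)^{J+1}=2^{O(\Phi)}$ public states. Different streams are different infosets of player 1, so some public state has width $2^{T+1-O(\Phi)}$. ∎

### A.2. A Normal Form

Given $v$, define $g_0=1$ and, for $2^j\le T$,
$$k_j=\text{the coefficient of }x^{2^j}\text{ in }vg_j,\qquad g_{j+1}=g_j\,(1+x^{2^j})^{k_j}.$$
Then $g_j$ is a power of $\sigma$ of degree less than $2^j$. Let $v^*$ be the product of $v$ and the last of these polynomials.

Since $v_0=1$, step $j$ clears the coefficient of $x^{2^j}$ and leaves the lower ones unchanged. Thus $v^*_t=0$ whenever $t$ is a power of two. No other member of the orbit of $v$ has this property: if $n$ is an odd multiple of $2^j\le T$, multiplying $v^*$ by $\sigma^n$ flips the coefficient of $x^{2^j}$.

Hence $v^*$ identifies the common-knowledge state. All orbits have the same size, so the coefficients $v^*_t$ with $t\ge1$ not a power of two are independent fair bits. Moreover, $v^*_t$ depends only on $v_1,\dots,v_t$. Announcing any $s$ of these bits, each at its own time, gives a factorization whose public states at time $T$ have width $2^{T+1-s}$. Earlier public states are no wider.

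### A.3. The Upper Bound

*Proof of Theorem 3.1(2).* Let $r$ be the largest power of two with $7r\le\kappa$. For every $L=2^j$ with $r\le L\le2^r$, we announce $v^*_{L+1},\dots,v^*_{L+r-1}$. We show that $7r$ bits of state suffice.

For a polynomial $f$, let $[f]_t$ be the vector of its coefficients at $x^t,\dots,x^{t+r-1}$. For $L=2^j\ge r$, put $u_j=v\bmod x^L$ and $S_j=[u_jg_j]_L$.

The bit $k_j$ is $v_L$ plus the first entry of $S_j$. Since $v^*\equiv vg_{j+1}\pmod{x^{2L}}$,
$$[v^*]_L=S_j+k_j[u_jg_j]_0+[(v-u_j)g_{j+1}]_L.$$
Given $k_0,\dots,k_j$, the second term depends only on $v\bmod x^r$. Entry $e$ of the third term, for $0\le e<r$, depends only on $v_L,\dots,v_{L+e}$. So each announcement can be made on time if $S_j$ is known.

Since $\deg(u_jg_j)<2L$, we also have
$$S_{j+1}=k_jS_j+\sum_{L\le t<2L}v_t\,[x^tg_{j+1}]_{2L}.$$
The polynomial $g_{j+1}$ is determined by $k_0,\dots,k_j$, which are known at time $L$. This sum can therefore be accumulated as the bits arrive. The first vector $S_{\log r}$ and the earlier $k_j$ are computed from $v\bmod x^r$.

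The state stores the state of the echo game, a clock that stops at $2^{r+1}$, the bits $k_0,\dots,k_r$, and four $r$-bit vectors: $[v]_0$, $[v]_L$, $S_j$ and the running sum. This takes at most $6r+6\le7r$ bits, so there are at most $K$ states.

Every $L$ with $r\le L\le\min\{T/2,2^r\}$ contributes $r-1=\Omega(\kappa)$ announcements by time $T$. The number of such $L$ is at least $\log(\min\{T/2,2^r\}/r)$. This is at least $\log(2T/\kappa)$ if $T/2\le2^r$, and it is $\Omega(\kappa)$ otherwise. In both cases $s=\Omega(\Phi)$. ∎

## B. Proof of Theorem 3.2

*Proof of (1).* Let the extension have $K$ states, and put $\kappa=\log K\ge2$. We may assume $n\ge64$. Choose a power of two $L$ with $n/32<L\le n/16$.

Let $v$ be uniform, and let $Z\sim\mu_{(0,v)}$ and $Z'\sim\mu_{(0,\sigma^Lv)}$. The histories $(0,v)$ and $(0,\sigma v)$ are both adjacent to $(1,v)$. By the triangle inequality, $Z$ and $Z'$ can therefore be coupled, given $v$, to differ with probability at most $2\delta L$. Since $Z$ leaves at most $2^{T/2}$ candidates for $v$, the mutual information satisfies $I(v;Z)\ge T/2$.

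Let $y_j$, $Z_j$ and $Z'_j$ be the parts of $v$, $Z$ and $Z'$ at times $jL\le t<(j+1)L$. Let $q_j$ and $q'_j$ be the world states of the two runs just before this block. By Definition 2.2, given $(q_j,y_j)$, the block $Z_j$ is independent of $v$ and the earlier announcements. Hence
$$I(v;Z)=\sum_jI(v;Z_j\mid Z_{<j})\le\sum_jI(q_j,y_j;Z_j)\le\sum_j\big(\kappa+I(y_j;Z_j)\big).\tag{B.1}$$

Consider a complete block with $j\ge1$. By (2.1), the second run reads $y_j+y_{j-1}$ there. The block $y_j$ is uniform and independent of $(y_{j-1},q'_j)$, and $H(y_{j-1})\ge L-1$. So
$$I(y_j;Z'_j)\le I(y_j;\,y_j+y_{j-1},\,q'_j)=L-H(y_{j-1}\mid q'_j)\le\kappa+1.$$
Conditioning on whether $Z_j=Z'_j$ in the coupling gives
$$H(y_j\mid Z'_j)\le1+2\delta L\cdot L+H(y_j\mid Z_j).$$
Together, these yield $I(y_j;Z_j)\le\kappa+2+2\delta L^2$.

For the first block and a possible incomplete last block, use $I(y_j;Z_j)\le L$. Then (B.1) gives
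$$\frac T2\le2(\kappa+L)+\frac TL\,(2\kappa+2+2\delta L^2).$$
The terms $2L$ and $2\delta LT$ are each at most $T/8$, and the others total at most $5\kappa T/L$. Thus $\kappa\ge L/20\ge n/640$. ∎

*Proof of (2).* If $T\le1/\delta$, store the history up to time $T$ and announce $v^*$ until then. This has leak $0$ and width at most $4T$.

Otherwise, let $m$ be the least power of two with $m\ge1/\delta$. Modulo $x^m$, the order of $\sigma$ is $m$. So there is a unique $k\in\{0,\dots,m-1\}$ with $\sigma^kv\equiv v^*\pmod{x^m}$, and it is determined by $v\bmod x^m$.

At times $t<m$, announce $v^*_t$. At time $m$, draw and announce a uniform $\theta\in\{0,\dots,m-1\}$. Let $k'$ be the integer in $[\theta,\theta+m)$ congruent to $k$ modulo $m$. At each time $t\ge m$, announce the coefficient of $x^t$ in $\sigma^{k'}v$. As $k'<2m$, the state needs only the last $2m$ bits of $v$ and $O(\log m)$ further bits.

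Before time $m$, the public states are the common-knowledge states. Afterwards, they reveal $\theta$ and all of $\sigma^{k'}v$. In both cases at most $m$ streams remain, so the width is $O(m)$.

The announcements ignore $b$, so player 1 learns nothing. For player 2 we compare $v$ with $\sigma v$. Replacing $v$ by $\sigma v$ lowers $k$ by one modulo $m$. Unless $\theta=k$, it also lowers $k'$ by one and leaves all announcements unchanged. The leak is therefore at most $1/m\le\delta$. ∎

## C. Proofs for Section 4

### C.1. Proof of Theorem 4.1

*The bounded case.* The **type** of a common-knowledge state is the set of tuples $(w,I_1,\dots,I_N)$ given by the last world state and the $N$ players' infosets of each of its histories, up to renaming each player's infosets. If $\mathrm{ck}$ is bounded, there are finitely many types.

After a transition, the new infoset of player $i$ is identified by $I_i$, their action and their observation. So a type determines the set of child tuples, its division into common-knowledge states, and the types of those states.

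Fix a representative of each type, number its child states, and fix an isomorphism from each child state to its own representative. A world state of the factorization is a representative with one marked tuple, and $\rho$ returns the world state in that tuple. On a transition, we move the mark to the corresponding child tuple, announce the number of the child state containing it, and apply the fixed isomorphism.

By induction, the histories of a common-knowledge state have the same representative, and their marks identify their tuples with those of the representative. Two histories consequently receive the same announcements exactly when they lie in the same common-knowledge state.

*The unbounded case.* We show that
$$\mathrm{ck}(k|\mathcal W|^k)\ge k\quad\text{for every }k\ge2.\tag{C.1}$$
Take a common-knowledge state of width at least $k$ at the earliest possible time $t$. Its infosets form a connected graph, in which two are joined when they intersect. Choose a subtree with $k$ vertices, and for each of its $k-1$ edges choose a history in the intersection.

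At each time $s\le t$, record two things. The first is the list of world states of the chosen histories. The second is the partition of the $k$ vertices according to their player and the first $s$ steps of their information state. This partition only gets finer, so it takes at most $k$ values. There are thus at most $k|\mathcal W|^{k-1}$ different records.

Suppose two times had the same record, and delete the steps between them from all the chosen histories and information states. The histories remain legal because their world states match, and they still connect the shortened information states. These remain distinct, because no two of them first differ within the deleted steps. This contradicts the minimality of $t$. Hence $t<k|\mathcal W|^{k-1}$, proving (C.1).

Applying (C.1) with $k=\mathrm{ck}(T)+1$ gives $T<k|\mathcal W|^k=2^{O(\mathrm{ck}(T))}$. In particular, $\mathrm{ck}(T)=\Omega(\log T)$. There are only $2^{O(T+1)}$ histories up to time $T$, so the factorization that announces nothing has $\mathrm{pub}(T)\le2^{2^{O(\mathrm{ck}(T))}}$. ∎

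### C.2. Proof of Theorem 4.2

**The game.** The players make no choices. Every non-initial world state designates one player as **inner** and the other as **outer**. The state is either a **cell**, which has a digit $d\in\{0,1\}$ and is a **head** or a **body**, or an **adder**, which has a carry $e\in\{0,1\}$. The initial state moves to a head with digit $0$.

Every later transition shows a command to both players, an inner symbol to the inner player, and an outer symbol to the outer player. Chance chooses uniformly among the available options below. The state also records the latest observations, so that different options are different transitions. Attributes that are not mentioned stay unchanged.

- **Tick.** A body has one option for each inner symbol $c\in\{0,\dots,4\}$, and a head has only the option $c=1$. The new digit $d'\in\{0,1\}$ and the outer symbol $c'\in\{0,\dots,4\}$ are the unique solution of
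$$5d'+c=d+2c'.\tag{C.2}$$
- **Grow.** A body with digit $0$ has one option, with both symbols $0$. A head with digit $1$ has two options, both with inner symbol $0$ and new digit $0$. With outer symbol $0$, it becomes a body. With outer symbol $1$, it remains a head and the players exchange roles for later transitions. Other cells have no such option.
- **Stop.** Any cell may show $0$ to both players and become an adder with carry $1$.
- **Add.** An adder has one option for each inner symbol $y\in\{0,1\}$. The outer symbol is $y+e\bmod2$, and the new carry is $ye$.

Reducing (C.2) modulo $5$ shows that, for fixed $d$, the map $c\mapsto c'$ is a bijection. So for a fixed state and command, different options have different outer symbols. They also have different inner symbols, except for the two Grow options of a head.

A **chain** of length $k$ is a list of distinct histories $h_0,\dots,h_{k-1}$ with the following properties:

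- each pair $\{h_j,h_{j+1}\}$ is an infoset of a player who is outer at $h_j$ and inner at $h_{j+1}$;
- the inner infoset of $h_0$ and the outer infoset of $h_{k-1}$ are singletons;
- only $h_0$ may be a head.

Such a chain has width $k+1$.

**Lemma C.1.** *Every common-knowledge state after time $0$ is a chain. After time $1$, it consists of one child of each of some consecutive members of its parent chain, possibly preceded by a head created by Grow.*

*Proof.* At time $1$ there is a single history. Now consider the children of a chain. Two of them can share an infoset only if they have the same command and their parents are equal or consecutive.

Children of $h_j$ and $h_{j+1}$ with the same command share an infoset exactly when the outer symbol of the first equals the inner symbol of the second. Since $h_{j+1}$ is not a head, each has at most one such partner.

The only siblings that share an infoset are the two Grow children of a head. They share it for the old inner player, who is outer at the new head and inner at its sibling. The other infoset of the new head is a singleton, since no body shows inner symbol $1$ under Grow. So the new head is attached at the front of its sibling's chain. ∎

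**Lemma C.2.** *Chains of cells of every length occur. For $k\ge1$, no chain of length $k+1$ occurs before time $2^k-1$.*

*Proof.* For a chain with a head, length at least $k$ and digits $d_0,d_1,\dots$, let $n_k=\sum_{j<k}2^jd_j$.

Under Tick, the head has one child, and each later member has exactly one matching child. The resulting chain has the same length. Multiplying (C.2) for member $j$ by $2^j$ and summing gives
$$5n_k'+1\equiv n_k\pmod{2^k}.$$
So Tick applies the inverse of the bijection $\varphi(n)=5n+1$ modulo $2^k$. Starting from zero digits, we have $n_k=1$ after $t$ ticks exactly when
$$\varphi^t(1)=\frac{5^{t+1}-1}{4}\equiv0\pmod{2^k}.$$
The order of $5$ modulo $2^{k+2}$ is $2^k$, so this holds exactly when $2^k$ divides $t+1$.

Under Grow, the chain of the new head has length at least $k+1$ exactly when the old chain has length at least $k$ and $n_k=1$. All digits in the new chain are zero, as at time $1$.

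A chain with a head arises from the initial one by Tick and Grow alone, and by Lemma C.1 only Grow can lengthen a chain. Length $k+1$ therefore requires at least $2^k-1$ ticks. Conversely, $2^k-1$ ticks followed by Grow turn an all-zero chain of length $k$ with a head into one of length $k+1$. ∎

The two lemmas show that infosets have at most two histories and that $\mathrm{ck}(T)\le\log(T+1)+2$.

Now fix a factorization with $K$ states. By Lemma C.2 and one Stop, at some time $t_0$ there is a chain $h_0,\dots,h_K$ of adders with carry $1$. Two of its members have the same state in the factorization, say $q(h_j)=q(h_{j+\ell})$ with $1\le\ell\le K$.

Let $T>t_0$ and $n=T-t_0$. For $y\in\mathbb Z/2^n\mathbb Z$, let $h_i[y]$ be the continuation of $h_i$ whose next $n$ inner symbols spell $y$, least significant bit first. Its outer symbols spell $y+1$, so $h_i[y]$ and $h_{i+1}[y+1]$ share an infoset. Consequently, $h_j[y]$ and $h_{j+\ell}[y+\ell]$ have the same public state.

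Let $F(y)$ be the last $n$ announcements along $h_j[y]$. Since $q(h_j)=q(h_{j+\ell})$, we obtain $F(y)=F(y+\ell)$ for every $y$. Thus $F$ is constant on the subgroup generated by $\ell$, which has at least $2^n/K$ elements. The corresponding histories $h_j[y]$ lie in one public state and in different infosets of the inner player. Hence
$$\mathrm{pub}(T)\ge\frac{2^{T-t_0}}{K}=\Omega(2^T).\qquad∎$$
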